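# Exact and spurious limit points of sequential optimality conditions in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a convex program are the limits of approximate Karush-Kuhn-Tucker (KKT) points of perturbed problems along which a gap term vanishes. We determine which sets arise when this condition is modified. Let $S$ be the solution set of a problem with bounded sublevel sets. Let $L$ be the set obtained by omitting the gap term, and let $E$ be the set obtained by requiring exact KKT points whose primal and dual values converge to the optimal value. In finite dimensions, with perturbations in any Banach space, $E$ is a nonempty compact connected subset of $S$. The set $L\supseteq S$ is closed, and it is connected or, in dimension at least two, has only unbounded components. For every given problem, each such pair $(E,L)$ is produced by a perturbation function with two real parameters. In an infinite-dimensional separable Hilbert space, all pairs of closed sets $E\subseteq S\subseteq L$ occur. For an affine objective on a compact feasible set in finite dimensions, we also characterize the sets $L$ that arise from perturbing the constraints.

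**Key Words.** convex programming, perturbation function, sequential optimality conditions, approximate KKT points, connectedness

**AMS subject classification.** 90C25, 90C31, 90C46, 49J53

## 1 Introduction

We study the problem

$$(P_\phi)\qquad \inf_{x\in X}\phi(x,0),$$

where $X$ is a Hilbert space, $Y$ is a Banach space and $\phi:X\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. Boţ, Csetnek and Wanka [7, Theorem 3.3] proved that a point $a$ with $\phi(a,0)<+\infty$ belongs to the solution set $S$ if and only if there are sequences with

$$(x_n^*,y_n^*)\in\partial\phi(x_n,y_n),\qquad x_n\to a,\quad y_n\to0,\quad x_n^*\to0, \tag{1}$$

$$\phi(x_n,y_n)-\langle y_n^*,y_n\rangle-\phi(a,0)\to0. \tag{2}$$

No constraint qualification is needed. The theorem contains the sequential Pshenichnyi-Rockafellar Lemma of Jeyakumar and Wu [11] and the sequential multiplier rule of Thibault [12].

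Two modifications suggest themselves. The first is to omit the gap condition (2), as a stopping rule based only on residuals would. Denote by $L(\phi)$ the set of all $a\in X$ that admit sequences satisfying (1). It can be larger than $S$. For example, let $\phi(x,y_1,y_2)=x$ if $x\ge0$, $y_2\ge0$ and $xy_2\ge y_1^2$, and $+\infty$ otherwise. Then $S=\{0\}$, but every $a\ge0$ is an exact KKT point for the perturbations $(\sqrt a/n,1/n^2)$. We call the points of $L(\phi)\setminus S$ *spurious*.

The second modification is to remove the residual $x_n^*$. Denote by $E(\phi)$ the set of all $a$ with $\phi(a,0)<+\infty$ that admit sequences satisfying (1) with

$$x_n^*=0,\qquad \phi(x_n,y_n)\to\phi(a,0),\qquad \langle y_n^*,y_n\rangle\to0. \tag{3}$$

The two limits in (3) imply (2). They are equivalent to (2) when $\phi$ is continuous relative to its domain. We use this split form throughout.

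Thus $E(\phi)\subseteq S\subseteq L(\phi)$. A given problem has many perturbation functions, and we ask: *which pairs of sets $(E,L)$ do they produce?*

In smooth nonlinear programming, (1) is the approximate KKT (AKKT) condition [1]. A further complementarity condition makes it sufficient for convex programs [2], and the Banach space version in [5] includes a term of this kind. It is classical that the solutions of a convex program may jump under perturbation [3]. Central paths that do not converge are constructed in [4] and [10], and limits of optimal values of perturbed semidefinite programs are studied in [13]. We know of no earlier description of the sets $E(\phi)$ and $L(\phi)$.

We answer the question for separable $X$ and every problem with bounded sublevel sets (Theorem 3.6). In finite dimensions the only restrictions, apart from closedness and the inclusions above, are connectedness properties. In infinite dimensions these disappear. Two real parameters produce every possible pair, while one parameter never produces a spurious point.

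If $X$ is finite-dimensional, the feasible set is compact, the objective is finite and only the constraints are perturbed, then the spurious points obey a further restriction, which we call the descent property. For affine objectives it is necessary and sufficient (Theorem 4.3). This describes the sets of AKKT points of convex programs with affine objective and compact feasible set, up to adding two variables.

Section 2 collects the tools, Section 3 treats $(P_\phi)$, and Section 4 treats problems with geometric and cone constraints.

## 2 Preliminaries

Throughout, $X$ is a separable real Hilbert space, possibly finite-dimensional. We identify it with its dual and denote its closed unit ball by $B$. The space $Y$ is a real Banach space. The symbols $\partial$, $\partial_\varepsilon$, $\delta_C$, $N_C$ and $f^*$ have their usual meaning [15], and $\operatorname{co}$ denotes the convex hull. A *continuum* is a nonempty compact connected set.

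We fix a proper, convex and lower semicontinuous function $F:X\to\overline{\mathbb R}$ with **bounded sublevel sets**. Its set $S$ of minimizers is nonempty, and we normalize $\min F=0$. In finite dimensions the assumption says exactly that $S$ is nonempty and compact. A *perturbation function of $F$* is a proper, convex and lower semicontinuous $\phi$ on $X\times Y$ with $\phi(\cdot,0)=F$. We put

$$v(y)=\inf_{x\in X}\phi(x,y),\qquad M(x^*,y)=\operatorname{Argmin}\{\phi(\cdot,y)-\langle x^*,\cdot\rangle\},$$

with $M(x^*,y)=\emptyset$ if $v(y)=+\infty$. Directly from the definitions,

$$(0,q)\in\partial\phi(x,y)\iff q\in\partial v(y)\ \text{ and }\ x\in M(0,y). \tag{4}$$

**Theorem 2.1** ([7, Theorem 3.3]). *Let $\phi$ be proper, convex and lower semicontinuous on $X\times Y$, and let $\phi(a,0)<+\infty$. Then $a$ minimizes $\phi(\cdot,0)$ if and only if there are sequences satisfying (1) and (2).*

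The proof in [7] identifies the weak\* and norm closures of a convex subset of $X^*\times\mathbb R$. This is legitimate here because $X$ is reflexive.

We also use the Brøndsted-Rockafellar Theorem [8] in the following form: within distance $\eta$ of any $\eta^2$-minimizer of a proper, convex and lower semicontinuous function on $X$, there is a point with a subgradient of norm at most $\eta$.

**Lemma 2.2** *Let $\phi$ be a perturbation function of $F$ and $R\ge0$. If $R=0$ or $\dim X<\infty$, there are $\kappa\in(0,1]$ and $c_0\ge0$ such that $\phi(x,y)\ge2\kappa\|x\|-c_0$ whenever $\|y\|\le R$.*

**Proof.** Fix $\bar a\in S$. We claim that the set of all $x$ with $\phi(x,y)\le1$ for some $\|y\|\le R$ is bounded. For $R=0$ this is our assumption. Let $\dim X<\infty$ and suppose there are such pairs $(x_n,y_n)$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to u$. For $t>0$, their convex combinations with $(\bar a,0)$, with weights $t/\|x_n\|$, converge to $(\bar a+tu,0)$. Hence $\bar a+tu\in S$ for all $t>0$, which is impossible.

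Let the set lie in the open ball of radius $\rho$ about $\bar a$. For $\|x-\bar a\|\ge\rho$ and $\|y\|\le R$, convexity gives $\phi(x,y)\ge\|x-\bar a\|/\rho$. On the remaining bounded set, $\phi$ is bounded below. □

In finite dimensions it follows that $v$ is proper, convex and lower semicontinuous, and that the infimum defining it is attained. In the next lemma $\kappa$ is the constant for $R=1$.

**Lemma 2.3** *Let $\dim X<\infty$, and let $s\mapsto(x_s^*,y_s)$ be continuous on $[0,1]$ with $\|x_s^*\|\le\kappa$ and $\|y_s\|\le1$. If $\inf_x\{\phi(x,y_s)-\langle x_s^*,x\rangle\}$ is finite and upper semicontinuous in $s$, then $\bigcup_sM(x_s^*,y_s)$ is a continuum.*

**Proof.** The set $\{(s,x):x\in M(x_s^*,y_s)\}$ is bounded by Lemma 2.2 and closed by the semicontinuity assumptions. Its fibres over $[0,1]$ are nonempty and convex. A partition into two nonempty compact sets would therefore project to such a partition of $[0,1]$. So the set is a continuum, and so is its projection to $X$. □

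The next lemma is a parametric form of Borwein's version [6] of the Brøndsted-Rockafellar Theorem. The method is that of the parametric variational principles of Georgiev [9] and Veselý [14].

**Lemma 2.4** *Let $v:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $\delta>0$. Let $s\mapsto(\bar y_s,\bar q_s)$ be norm continuous on $[0,1]$ with $\bar q_s\in\partial_\delta v(\bar y_s)$. Put $N_s(y)=\|y\|+|\langle\bar q_s,y\rangle|$. Then there are a continuous path $s\mapsto y_s$ and subgradients $q_s\in\partial v(y_s)$ such that*

$$N_s(y_s-\bar y_s)\le4\sqrt\delta,\qquad |\langle q_s-\bar q_s,y\rangle|\le2\sqrt\delta\,N_s(y)\quad\forall y\in Y.$$

*Moreover, $y_s=\bar y_s$ at each endpoint $s\in\{0,1\}$ at which $\bar q_s\in\partial v(\bar y_s)$.*

**Proof.** Put $\Phi^0_s=v-\langle\bar q_s,\cdot\rangle$ and $y^0_s=\bar y_s$. Given a continuous path $y^k$ such that $y_s^k$ is a $4^{-k}\delta$-minimizer of $\Phi_s^k$ for each $s$, define

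$$\Phi_s^{k+1}=\Phi_s^k+2^{-k}\sqrt\delta\,N_s(\cdot-y_s^k).$$

The functions $\Phi_s^0$ are bounded below uniformly in $s$. Hence all $\delta$-minimizers of the functions $\Phi_s^{k+1}$ lie in one ball. On this ball the perturbation of $v$ depends continuously on $s$, uniformly in $y$.

Choose $4^{-k-2}\delta$-minimizers at the points of a sufficiently fine partition of $[0,1]$ and interpolate linearly. By convexity this gives a continuous path $y^{k+1}$ of $4^{-k-1}\delta$-minimizers. At an endpoint with $\bar q_s\in\partial v(\bar y_s)$ we choose $\bar y_s$, which by induction minimizes $\Phi_s^{k+1}$.

Comparing the values at $y_s^k$ and $y_s^{k+1}$ gives

$$2^{-k}\sqrt\delta\,N_s(y_s^{k+1}-y_s^k)\le(4^{-k}+4^{-k-1})\delta .$$

Thus $N_s(y_s^{k+1}-y_s^k)\le2^{1-k}\sqrt\delta$, and $y^k$ converges uniformly to a continuous path $y$ satisfying the first estimate. By lower semicontinuity, $y_s$ minimizes

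$$\Phi_s^0+\sum_{k\ge0}2^{-k}\sqrt\delta\,N_s(\cdot-y_s^k).$$

The series is convex and $2\sqrt\delta$-Lipschitz with respect to $N_s$, so the subdifferential sum rule provides $q_s$. □

## 3 The limit sets of the sequential conditions

For $\varepsilon>0$ put $L_\varepsilon=\bigcup\{M(x^*,y):\|x^*\|\le\varepsilon,\ \|y\|\le\varepsilon\}$.

**Lemma 3.1** *The sets $E(\phi)$ and $L(\phi)$ are closed, $E(\phi)\subseteq S\subseteq L(\phi)$, and $L(\phi)=\bigcap_{\varepsilon>0}\operatorname{cl}L_\varepsilon$.*

**Proof.** The inclusions follow from Theorem 2.1 and closedness from a diagonal argument. If (1) holds, then $x_n\in M(x_n^*,y_n)$. Conversely, let $x\in M(x^*,y)$. Theorem 2.1, applied to $(x',y')\mapsto\phi(x',y+y')-\langle x^*,x'\rangle$, gives $(x'^*,y'^*)\in\partial\phi(x',y')$ with $(x',y',x'^*)$ arbitrarily close to $(x,y,x^*)$. The formula follows. □

**Theorem 3.2** *Let $\dim X<\infty$ and let $\phi$ be a perturbation function of $F$. Then:*

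(a) *$E(\phi)$ is a continuum;*

(b) *$L(\phi)$ is connected, or $\dim X\ge2$ and all components of $L(\phi)$ are unbounded.*

**Proof.** (a) Put

$$\Gamma_\delta=\{(y,q):q\in\partial v(y),\ \|y\|+|v(y)|+|\langle q,y\rangle|\le\delta\},\qquad E_\delta=\bigcup_{(y,q)\in\Gamma_\delta}M(0,y).$$

By Lemma 2.2, $E_\delta$ is bounded for $\delta\le1$. By (4), Theorem 2.1 and lower semicontinuity, $E(\phi)=\bigcap_{\delta>0}\operatorname{cl}E_\delta$. Note that $v^*\ge0$ and $\inf v^*=0$, since $v(0)=0$.

Let $35\sqrt\delta\le1$. Consider a continuous path $(\bar y_s,\bar q_s)$ with

$$v^*(\bar q_s)\le\delta,\qquad v(\bar y_s)\le\langle\bar q_s,\bar y_s\rangle,\qquad N_s(\bar y_s)\le\delta. \tag{5}$$

Then $\bar q_s\in\partial_\delta v(\bar y_s)$. The points $(y_s,q_s)$ of Lemma 2.4 satisfy $N_s(y_s)\le5\sqrt\delta$ and $|\langle q_s,y_s\rangle|\le15\sqrt\delta$. Furthermore,

$$-6\sqrt\delta\le\langle\bar q_s,y_s\rangle-\delta\le v(y_s)\le\langle q_s,y_s\rangle .$$

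Hence $(y_s,q_s)\in\Gamma_{35\sqrt\delta}$. Constant paths $(0,\bar q)$ with $v^*(\bar q)\le\delta$ show that every $E_\varepsilon$ is nonempty. So $E(\phi)$ is nonempty and compact.

Now let $(y',q'),(y'',q'')\in\Gamma_\delta$. The polygonal path through

$$(y',q'),\quad(0,q'),\quad(0,q''),\quad(y'',q'')$$

satisfies (5) by convexity. The resulting path $y_s$ joins $y'$ to $y''$. The subgradients $q_s$ are bounded, so $v(y_s)$ is continuous in $s$. By Lemma 2.3, any two points of $E_\delta$ lie in a connected subset of $E_{35\sqrt\delta}$.

Suppose that $E(\phi)$ is covered by two disjoint open sets, both of which meet it. For small $\delta$, these sets cover $E_{35\sqrt\delta}$ by compactness, and both meet $E_\delta$. This is a contradiction.

(b) Let $\varepsilon\le\kappa$ and $x\in M(x^*,y)$ with $\|x^*\|,\|y\|\le\varepsilon$. Along the path $(tx^*,ty)$, $t\in[0,1]$, the optimal value is finite and upper semicontinuous. Indeed, a minimizer at $t_0$ can be combined convexly with $x$ when $t>t_0$, and with a point of $S$ when $t<t_0$. By Lemma 2.3, $x$ is joined to the convex set $S$ inside $L_\varepsilon$. Thus $L_\varepsilon$ is connected. If $\dim X=1$, it follows that $L(\phi)$ is an interval.

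In general, suppose that $L(\phi)$ has a bounded component $A$. A compact component of a closed subset of a finite-dimensional space has arbitrarily small bounded open neighborhoods $U$ whose boundaries miss the closed set. For such a $U$ and small $\varepsilon$, the set $L_\varepsilon$ misses the boundary of $U$ and meets $U$. Hence $L(\phi)\subseteq\operatorname{cl}U$. Shrinking $U$ gives $L(\phi)=A$. □

For the converse we place prescribed points over a parabola. Let $p(s)=(s,s^2)$ and choose *nodes*

$$s_{n,k}=2^{-n}+(-r_n)^{k+1},\qquad n\ge1,\quad 0\le k\le m_n,\quad 0<r_n\le2^{-n-3}.$$

The nodes with a given $n$ form the $n$-th *block*, and those with $k\in\{0,1\}$ are its *base nodes*. The set $\Sigma$ of all nodes accumulates only at $0$. To each node $s$ attach $z_s\in X$ and $w_s\in\mathbb R$, also written $z_{n,k}$ and $w_{n,k}$, subject to two conditions:

(N1) $w_s\ge\|z_s\|^2-c_1$ for a constant $c_1$;

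(N2) if $s_i\to0$ and $z_{s_i}\to z$ weakly, then $\liminf w_{s_i}\ge F(z)$.

Define $\theta$ on $X\times\mathbb R^2$ by $\theta(x,0)=F(x)$, $\theta(z_s,p(s))=w_s$, and $\theta=+\infty$ elsewhere. Put $\phi=\theta^{**}$.

In this construction $\kappa$ is the constant of Lemma 2.2 for $R=0$, which depends only on $F$. Given $\|x^*\|\le\kappa$ and $q\in\mathbb R^2$, put

$$\tilde w_s=w_s-\langle x^*,z_s\rangle,\qquad \tilde w_0=-F^*(x^*),\qquad Q(t)=\langle q,p(t)\rangle-\theta^*(x^*,q).$$

Then $Q$ is a polynomial of degree at most two, and $Q(s)\le\tilde w_s$ on $\Sigma\cup\{0\}$. We call $s$ *active* if equality holds.

**Lemma 3.3** *The function $\phi$ is a perturbation function of $F$. For $\|x^*\|\le\kappa$ the following hold.*

(a) *If $(x^*,q)\in\partial\phi(x,y)$, then $(x,y,\phi(x,y))$ lies in the closed convex hull of the following triples: $(z_s,p(s),w_s)$ for the active nodes $s$ and, if $0$ is active, $(x',0,F(x'))$ for the minimizers $x'$ of $F-\langle x^*,\cdot\rangle$.*

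(b) *If a node $s$ is active, then $(x^*,q)\in\partial\phi(z_s,p(s))$ and $\phi(z_s,p(s))=w_s$. Every node is active for $x^*=0$ and some $q$.*

**Proof.** Clearly $\phi(\cdot,0)\le F$. Let $F^*(x^*)<+\infty$ and $\varepsilon>0$. By (N1) and (N2), only finitely many nodes satisfy $\langle x^*,z_s\rangle-w_s>F^*(x^*)+\varepsilon$. Hence $\theta^*(x^*,(-N,0))\le F^*(x^*)+\varepsilon$ for large $N$. So $\phi$ is proper and $\phi(x,0)\ge\langle x^*,x\rangle-F^*(x^*)-\varepsilon$. This gives $\phi(\cdot,0)\ge F$.

(a) Put $u=(x^*,q)$ and $\xi=(x,y)$, and let $A$ be the set of minimizers of $\theta-\langle u,\cdot\rangle$. Fix a direction $h$. By (N1), (N2) and Lemma 2.2, for small $t>0$ the function $\theta-\langle u+th,\cdot\rangle$ has a minimizer $\xi_t$. These minimizers are bounded, and their weak sequential limits as $t\downarrow0$ lie in $A$. Since $\xi\in\partial\theta^*(u)$,

$$t\langle h,\xi\rangle\le\theta^*(u+th)-\theta^*(u)\le t\langle h,\xi_t\rangle .$$

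Thus $\langle h,\xi\rangle\le\sup_A\langle h,\cdot\rangle$ for every $h$, so $\xi\in\operatorname{cl}\operatorname{co}A$. The affine function $\langle u,\cdot\rangle-\theta^*(u)$ equals $\theta$ on $A$ and $\phi$ at $\xi$. This proves (a).

(b) The same affine function is a minorant of $\phi$ and equals $\theta$ at $(z_s,p(s))$, which gives the first assertion. For the second, take $x^*=0$. Since $s$ is isolated and the $w_t$ are bounded below, the polynomial $w_s-N(t-s)^2$ lies below $\tilde w_t$ on $\Sigma\cup\{0\}$ for large $N$. Take for $q$ its two nonconstant coefficients. □

Let $b,b_n\ge0$ be such that $\tilde w_s\ge-b$ on $\Sigma\cup\{0\}$ and $\tilde w_{n,k}\le b_n$, for all $\|x^*\|\le\kappa$. In our applications these bounds can be fixed before the $r_n$ are chosen. We then take $r_n$ so small that

$$4^{n+2}r_n^2(b+b_n)\le1/n .$$

**Lemma 3.4** *Let $\|x^*\|\le\kappa$ and let $s_{n,j}$ be active.*

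(a) *If $s_{n,i}$ is active and $j\ge i+3$, then $\tilde w_{n,j}\le\max\{\tilde w_{n,i+1},\tilde w_{n,i+2}\}+1/n$.*

(b) *If $j\ge2$ and some element of $\Sigma\cup\{0\}$ outside the $n$-th block is active, then $\tilde w_{n,j}\le\max\{\tilde w_{n,0},\tilde w_{n,1}\}+1/n$.*

**Proof.** Let $s=s_{n,j}$, let $s'$ be the other active element, and let $t_1,t_2$ be the two nodes occurring in the maximum. Then $s$ lies strictly between $t_1$ and $t_2$, and $s'$ lies outside the interval they span. Lagrange interpolation gives

$$Q(s)=\lambda_1Q(t_1)+\lambda_2Q(t_2)-\mu Q(s'),\qquad \mu=\frac{|s-t_1||s-t_2|}{|s'-t_1||s'-t_2|},$$

where $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1+\mu$. Therefore

$$\tilde w_s\le\max\{\tilde w_{t_1},\tilde w_{t_2}\}+\mu(b_n+b).$$

In case (a), the numerator of $\mu$ is at most $r_n^{2i+4}$ and each factor of the denominator is at least $r_n^{i+1}/2$. In case (b), the corresponding bounds are $r_n^2$ and $2^{-n-2}$. In both cases $\mu\le4^{n+2}r_n^2$. □

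An *$\varepsilon$-chain* is a finite sequence whose consecutive terms are at distance at most $\varepsilon$.

**Proposition 3.5** *Let $E\subseteq S\subseteq L$. Assume that there are*

(i) *a bounded sequence $(e_n)$ with $e_{n+1}-e_n\to0$, whose weak cluster points lie in $S$ and whose set of norm cluster points is $E$;*

(ii) *$1/n$-chains $e_n=z_{n,1},\dots,z_{n,m_n}$ such that $L$ is the set of limits of all norm convergent sequences $(z_{n_i,k_i})$ with $n_i\to\infty$.*

*Then $F$ has a perturbation function $\phi$ on $X\times\mathbb R^2$ with $E(\phi)=E$ and $L(\phi)=L$.*

**Proof.** Put $z_{n,0}=e_n$ and $\rho_n=1+\max_k\|z_{n,k}\|$. Let $w_s=-\sqrt s$ at the base nodes, and $w_{n,k}=4kn\rho_n^2$ for $k\ge2$. Then (N1) and (N2) hold.

For $\|x^*\|\le\kappa$, $j\ge2$ and $i<j$ we have $\tilde w_{n,j}\ge\tilde w_{n,i}+2$. By Lemma 3.4, the active set is therefore of one of two types:

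- Type I: it is contained in three consecutively indexed nodes of one block.
- Type II: it contains only base nodes and possibly $0$.

*The set $L(\phi)$.* Lemma 3.3(b) and (ii) give $L\subseteq L(\phi)$. Conversely, consider sequences satisfying (1). After passing to a subsequence, all active sets have the same type.

In type I, the block index $n$ tends to infinity because the perturbations tend to zero. The primal point lies within $2/n$ of a point of the $n$-th chain, so $a\in L$.

In type II, the base nodes have negative values $w_s$. By Lemma 2.2, the minimizers $x'$ of $F-\langle x^*,\cdot\rangle$ are uniformly bounded, so $F(x')\le c\|x^*\|$ for a constant $c$. Lemma 3.3(a) gives $\phi(x,y)\le c\|x^*\|$. By lower semicontinuity, $a\in S\subseteq L$.

*The set $E(\phi)$.* Let $x^*=0$. The tangent to $t\mapsto-\sqrt t$ at a base node $s$ shows that $s$ is active for $q=(-1/(2\sqrt s),0)$. The corresponding value of $\phi$ is $-\sqrt s$, and $\langle q,p(s)\rangle=-\sqrt s/2$. Both tend to zero with $s$, so $E\subseteq E(\phi)$.

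Conversely, consider sequences satisfying (1) and (3), again of one type. The values of $\phi$ tend to zero. In type I, a base node must therefore eventually be active. The primal point is then within $2/n$ of $e_n$, so $a\in E$.

In type II, put $\psi(t)=-\sqrt t-Q(t)$, which is nonnegative at the base nodes. The point $0$ is not active, since $Q(0)=0$ would make $\psi$ negative for small $t>0$.

Suppose that $t_1<t_2<t_3<t_4$ are base nodes with $t_1$ and $t_3$ active. Then the third divided difference of $\psi$ at these points is nonnegative, contrary to $\psi'''<0$. So, apart from the largest base node, at most two base nodes are active, and they are adjacent among the base nodes. The primal point consequently has the form

$$\lambda e_1+(1-\lambda)x',\qquad x'\in[e_n,e_{n+1}].$$

The first coordinate of the perturbation is at least $\lambda/4+(1-\lambda)2^{-n-2}$. Hence $\lambda\to0$ and $n\to\infty$, and (i) gives $a\in E$. □

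**Theorem 3.6** *Let $F$ be proper, convex and lower semicontinuous, with bounded sublevel sets, on a separable Hilbert space $X$. For $E,L\subseteq X$ the following statements are equivalent:*

(a) *$E=E(\phi)$ and $L=L(\phi)$ for some Banach space $Y$ and some perturbation function $\phi$ of $F$ on $X\times Y$;*

(b) *the same holds with $Y=\mathbb R^2$;*

(c) *$E$ and $L$ are closed and $E\subseteq S\subseteq L$. If $\dim X<\infty$, then in addition $E$ is a continuum, and either $L$ is connected, or $\dim X\ge2$ and all components of $L$ are unbounded.*

**Proof.** The implication (b)⇒(a) is trivial, and (a)⇒(c) follows from Lemma 3.1 and Theorem 3.2. Assume (c). We verify the hypotheses of Proposition 3.5. Fix a sequence $(a_n)$ in $L$ whose set of cluster points is $L$.

Let $\dim X<\infty$. Since $E$ is a continuum, for each $i$ there is a $1/i$-chain in $E$ that starts at any prescribed point of $E$ and passes within $1/i$ of every point of $E$. Concatenating such chains gives $(e_n)$.

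Let $U_n=\{x:\operatorname{dist}(x,L)<1/n\}$. If $L$ is disconnected, add to $U_n$ the connected set $\{x:\|x\|>n\}$, which meets every component of $L$. In either case $U_n$ is open and connected. Any $1/n$-chains in $U_n$ from $e_n$ to $a_n$ satisfy (ii).

Let $\dim X=\infty$ and fix an orthonormal basis $(g_i)$. Given $d,d'\in X$, choose a unit vector $u$ orthogonal to $d,d',g_1,\dots,g_n$. An *$n$-th detour* from $d$ to $d'$ is a $1/n$-chain along the polygonal line

$$d,\quad d+u,\quad d'+u,\quad d'.$$

Its points have the form $h+\tau u$, where $h\in[d,d']$, $\tau\in[0,1]$, and $h\in\{d,d'\}$ unless $\tau=1$. The vectors $u$ tend weakly to zero as $n\to\infty$, and $\tau=\langle h+\tau u,u\rangle$. So a norm convergent sequence of points on detours with $n\to\infty$ has $\tau\to0$, and its limit is a limit of endpoints of these detours.

If $E\ne\emptyset$, take a sequence $(d_i)$ in $E$ with cluster set $E$. Concatenating $i$-th detours from $d_i$ to $d_{i+1}$ gives a sequence satisfying (i), because $S$ is bounded, closed and convex. If $E=\emptyset$, fix $\bar a\in S$ and concatenate $1/i$-chains along the segments $[\bar a+g_i,\bar a+g_{i+1}]$. In both cases, $n$-th detours from $e_n$ to $a_n$ satisfy (ii). □

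**Remark 3.7** Two parameters are necessary: if $Y=\mathbb R$, then $L(\phi)=S$. Indeed, after passing to a subsequence in (1), we have $y_n=\tau_ny_1$ with $\tau_n\in[0,1]$ and $\tau_n\to0$. For $\bar a\in S$, test the subgradient inequality at $((1-\tau_n)\bar a+\tau_nx_1,y_n)$. This gives $\phi(x_n,y_n)\le\tau_n\phi(x_1,y_1)+o(1)$, so $a\in S$.

## 4 Particular cases

In this section $X$ is finite-dimensional, and optimal values are normalized to be zero.

### 4.1 The sequential Pshenichnyi-Rockafellar Lemma

Let $f$ be proper, convex and lower semicontinuous, and let $C$ be closed and convex. For the problem

$$(P_0)\qquad\inf_{x\in C}f(x),$$

omitting the two gap conditions from [7, Corollary 4.7] leaves

$$x_n\to a,\quad\omega_n\to a,\quad x_n^*\in\partial f(x_n),\quad\omega_n^*\in N_C(\omega_n),\quad x_n^*+\omega_n^*\to0. \tag{6}$$

**Corollary 4.1** *If the solution set of $(P_0)$ is nonempty and compact, then the set of points satisfying (6) is closed, and it is connected or has only unbounded components. Conversely, let $L$ be as in Theorem 3.6(c). Then there is a proper, convex and lower semicontinuous $f$ on $X\times\mathbb R^2$ with $f(\cdot,0)=F$ such that, for $C=X\times\{0\}$, the points satisfying (6) form exactly $L\times\{0\}$.*

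**Proof.** For $\phi(x,y)=f(x)+\delta_C(x+y)$ we have $(x^*,y^*)\in\partial\phi(x,y)$ if and only if $x^*-y^*\in\partial f(x)$ and $y^*\in N_C(x+y)$. So (6) describes $L(\phi)$, and Theorem 3.2 applies. For the converse, take for $f$ the perturbation function of Theorem 3.6(b) and note that $N_C=\{0\}\times\mathbb R^2$ on $C$. □

### 4.2 Lagrange multiplier conditions with a finite objective

Let $f:X\to\mathbb R$ be convex, let $\Omega\subseteq X$ be nonempty, compact and convex, and let $F=f+\delta_\Omega$. A *constraint perturbation* is a function $\phi(x,y)=f(x)+\delta_G(x,y)$, where $G\subseteq X\times Y$ is closed and convex and its slices $G_y=\{x:(x,y)\in G\}$ satisfy $G_0=\Omega$.

**Definition 4.2** A compact set $L$ with $S\subseteq L\subseteq\Omega$ has the *descent property* if there are maps $\zeta_a:[0,f(a)]\to L$, for $a\in L$, such that:

- $\zeta_a(f(a))=a$ and $f(\zeta_a(\alpha))=\alpha$ for all $\alpha$;
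- for every $\varepsilon>0$ there is $\delta>0$ with $\operatorname{co}\zeta_a(I)\subseteq L+\varepsilon B$ for all $a\in L$ and all intervals $I\subseteq[0,f(a)]$ of length at most $\delta$.

The maps need not be continuous. Any equicontinuous family satisfies the second condition.

**Theorem 4.3** (a) *For every constraint perturbation $\phi$, the set $L(\phi)$ has the descent property.*

(b) *If $f$ is affine, then every set with the descent property equals $L(f+\delta_G)$ for some compact convex $G\subseteq X\times\mathbb R^2$ with $G_0=\Omega$.*

**Proof.** (a) Write $L=L(\phi)$. Lemma 2.2, applied to $\delta_G$, shows that the slices $G_y$ with $\|y\|\le1$ lie in a ball $\rho B$. Thus $L$ is compact, and $L\subseteq\Omega$ since $G$ is closed. Given $\varepsilon>0$, use Lemma 3.1 to choose $\eta\in(0,\varepsilon/2]$ with $L_\eta\subseteq L+(\varepsilon/2)B$. Put $\delta=\eta^2/2$.

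If $a\in S$, set $\zeta_a(0)=a$. Let $a\in L\setminus S$, and take $x_n\in M(x_n^*,y_n)$ as in (1), with $\|y_n\|\le1$. Then

$$f(x_n)-2\rho\|x_n^*\|\le v(y_n)\le f(x_n),$$

so $v(y_n)\to f(a)$. The function $t\mapsto v(ty_n)$ is convex and continuous on $[0,1]$. It vanishes at $0$ and is strictly increasing where it is positive.

For $0<\alpha<f(a)$ and large $n$, let $t_n(\alpha)$ be the solution of $v(ty_n)=\alpha$, and choose $\zeta_n(\alpha)\in M(0,t_n(\alpha)y_n)$. At the endpoints put

$$t_n(0)=0,\quad \zeta_n(0)=\bar a\in S,\qquad t_n(f(a))=1,\quad \zeta_n(f(a))=x_n .$$

Let $\zeta_a(\alpha)$ be the limit of $\zeta_n(\alpha)$ along a fixed free ultrafilter. By Lemma 3.1 it belongs to $L$, and $f(\zeta_a(\alpha))=\alpha$.

Take levels $\alpha_1\le\dots\le\alpha_k\le\alpha_1+\delta$ and convex weights $\lambda_i$. Put

$$u_n=\sum_i\lambda_i\zeta_n(\alpha_i),\qquad\bar t_n=\sum_i\lambda_it_n(\alpha_i).$$

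Then $u_n\in G_{\bar t_ny_n}$ and $f(u_n)\le\alpha_1+\delta+o(1)$. Also $v(\bar t_ny_n)\ge\alpha_1-o(1)$. For $\alpha_1>0$ this follows from $\bar t_n\ge t_n(\alpha_1)$, and for $\alpha_1=0$ from the lower semicontinuity of $v$.

So for large $n$ the point $u_n$ is an $\eta^2$-minimizer of $\phi(\cdot,\bar t_ny_n)$. By the Brøndsted-Rockafellar Theorem,

$$u_n\in L_\eta+\eta B\subseteq L+\varepsilon B .$$

Passing to the limit gives $\sum_i\lambda_i\zeta_a(\alpha_i)\in L+\varepsilon B$.

(b) Let $(a_n)$ be a sequence in $L$ with cluster set $L$. We use the construction of Section 3 with $m_n=n+1$ and

$$w_{n,0}=0,\qquad w_{n,k}=\frac{k-1}{n}f(a_n)\quad(k\ge1),\qquad z_{n,k}=\zeta_{a_n}(w_{n,k}).$$

Conditions (N1) and (N2) hold. Since $w_s=f(z_s)$ and $f$ is affine, $\phi=f+\delta_G$, where $G$ is the convex hull of the compact set

$$(\Omega\times\{0\})\cup\{(z_s,p(s)):s\in\Sigma\}.$$

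Lemma 3.3 gives $G_0=\Omega$ and, since $z_{n,n+1}=a_n$, also $L\subseteq L(\phi)$.

For the reverse inclusion, let $\Omega\subseteq\rho B$ and $H=\max_\Omega f$. Consider $(x^*,q)\in\partial\phi(x,y)$ with $\|x^*\|\le\kappa$.

Suppose first that the active set is contained in the $n$-th block. By Lemma 3.4(a), the values $w_s$ at the active nodes lie in an interval $I\subseteq[0,f(a_n)]$ of length at most

$$2\rho\|x^*\|+(2H+1)/n .$$

Hence $x\in\operatorname{co}\zeta_{a_n}(I)$. As $(x^*,y)\to0$ we have $n\to\infty$, and the descent property gives $\operatorname{dist}(x,L)\to0$.

Suppose next that the active set is not contained in one block. By Lemma 3.4(b), each active node of the $n$-th block satisfies $w_s\le2\rho\|x^*\|+1/n$. The minimizers $x'$ of $F-\langle x^*,\cdot\rangle$ satisfy $f(x')\le2\rho\|x^*\|$. In the convex combination of Lemma 3.3(a), the first $N$ blocks have total weight at most $2^{N+1}\|y\|$. Therefore

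$$f(x)\le2\rho\|x^*\|+1/N+2^{N+1}\|y\|\qquad\forall N\ge1 .$$

As $(x^*,y)\to0$, all limit points of such $x$ lie in $S\subseteq L$. □

**Corollary 4.4** *For every constraint perturbation $\phi$ and every $\alpha\ge0$, the set $\{x\in L(\phi):f(x)\le\alpha\}$ is a continuum.*

**Proof.** For $a\in L(\phi)$ and $\beta\in[0,f(a)]$ put

$$Z(\beta)=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\zeta_a\big([\beta-\delta,\beta+\delta]\cap[0,f(a)]\big).$$

This is a nonempty convex subset of $L(\phi)$ on which $f\le\beta$, and $Z$ has compact graph. As in Lemma 2.3, the union of the sets $Z(\beta)$ is a continuum. It contains $a$ and meets the convex set $S$. □

**Example 4.5** Let $\Omega=[-1,1]^2\times[0,1]$ and $f(x)=x_3$, so that $S$ is the bottom face. For any continuous $\gamma:[0,1]\to[-1,1]^2$, for instance a Peano curve, the set $S\cup\{(\gamma(\alpha),\alpha):\alpha\in[0,1]\}$ has the descent property. It therefore arises from a constraint perturbation.

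Now let $L$ be the union of $S$, the segment from $(1,0,0)$ to $(1,0,1)$, and the unit circle in the top face. By Theorem 3.6, $L$ arises from a perturbation function of $F$. It does not arise from a constraint perturbation. Indeed, for $a=(-1,0,1)$ the convex set $Z(1)\subseteq L$ would contain both $a$ and $(1,0,1)$.

Finally, consider the problem

$$(P_K)\qquad\inf\{f(x):x\in C,\ g(x)\in-K\},$$

where $C$ is closed and convex, $K$ is a closed convex cone in a Banach space, $g$ is continuous and $K$-convex, and the feasible set is $\Omega$. The perturbation function used in [7, Section 4.2] is a constraint perturbation. Thus Theorem 4.3(a) and Corollary 4.4 apply to the multiplier rule of [7, Corollary 4.11] with its two gap conditions omitted.

For a program with convex $C^1$ objective, convex $C^1$ constraints $g_i\le0$ and affine constraints $h_j=0$, a feasible point $a$ is an *AKKT point* [1] if there are $x_n\to a$, $\lambda_{n,i}\ge0$ and $\mu_{n,j}\in\mathbb R$ with

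$$\nabla f(x_n)+\sum_i\lambda_{n,i}\nabla g_i(x_n)+\sum_j\mu_{n,j}\nabla h_j\to0,\qquad\lambda_{n,i}=0\ \text{ if }g_i(a)<0 .$$

**Corollary 4.6** *If such a program has a nonempty compact feasible set, then its set of AKKT points has the descent property. Conversely, let $f$ be affine and let $L\subseteq\Omega$ have the descent property. Then $L\times\{0\}$ is the set of AKKT points of a program in $X\times\mathbb R^2$ with objective $f$, feasible set $\Omega\times\{0\}$, two linear equations and one convex inequality whose constraint function has a Lipschitz gradient.*

**Proof.** Let $\phi$ perturb the right-hand sides of all constraints. The subgradients of $\phi$ are given by the KKT system of the perturbed program, so every point of $L(\phi)$ is an AKKT point. Given an AKKT sequence, choose the right-hand sides $h_j(x_n)$ for the equations, $g_i(x_n)$ if $g_i(a)=0$, and $0$ otherwise. Then (1) holds for large $n$. So the AKKT points form $L(\phi)$, and Theorem 4.3(a) applies.

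For the converse, take $G$ from Theorem 4.3(b) and impose the constraints

$$\operatorname{dist}^2((x,y),G)\le0,\qquad y=0 .$$

Nonnegative multiples of the gradient of $\operatorname{dist}^2(\cdot,G)$ at a point are normal to $G$ at its projection. Conversely, each $\nu\in N_G(\omega)$ is such a multiple at $\omega+\tau\nu$, for every $\tau>0$. Since $\partial(f+\delta_G)=(\nabla f,0)+N_G$, the AKKT points form $L(f+\delta_G)\times\{0\}=L\times\{0\}$. □
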